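# Gradient Alignment Meets Random Data Splitting: Exact Sample Thresholds for Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The analysis of LE-SIGNGD, a sign-based method with error feedback and lazy aggregation, assumes that any two local gradients have a nonnegative inner product everywhere. We determine when a random split of the data produces this property. The key step is an exact criterion for the positivity of $ab+ba$, where $a$ and $b$ are free positive operators. It replaces the condition numbers in Strang's classical sufficient condition by soft condition numbers. For noiseless Gaussian least squares in high dimension $d$, the criterion gives a sharp threshold for general covariances and unequal local sample sizes. With isotropic features, the threshold is $(\sqrt{n_i/d}-1)(\sqrt{n_j/d}-1)=1/2$. An even split thus needs $(3/2+\sqrt2)d$ samples per worker, half of what Strang's condition requires. We also find the threshold for the weaker inequality that the LE-SIGNGD analysis actually uses. With $M$ workers and isotropic features, it needs only $(1+\sqrt{M/(M-1)})^2d$ samples in total.

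**Key words:** distributed learning; gradient alignment; Jordan product; free probability

## 1 Introduction

Guarantees for communication-efficient algorithms often depend on how similar the workers' losses are. Consider the problem

$$\min_{\omega\in\mathbb R^d} f(\omega),\qquad f(\omega):=\sum_{m=1}^M f_m(\omega),\tag{1}$$

where worker $m$ holds $f_m$. Deng, Sun, Liu, and Li [1] analyze their algorithm LE-SIGNGD under the following condition, which is their Assumption 3.

**Assumption 1 (alignment)** For all workers $i,j$ and all $\omega\in\mathbb R^d$,

$$\langle\nabla f_i(\omega),\nabla f_j(\omega)\rangle\ge0.\tag{2}$$

Their proof invokes it only to obtain their Formula (52), namely

$$\sum_{m=1}^M\|\nabla f_m(\omega)\|^2\le\|\nabla f(\omega)\|^2.\tag{3}$$

They argue that a random and even split of the data makes Assumption 1 true. Their example is an unregularized logistic loss whose gradient has a fixed direction. For most losses the direction varies with $\omega$, and Formula (2) must hold at the worst point. This paper asks: *how much data does a random split need in order to align the gradients everywhere?*

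For quadratics with a common minimizer and Hessians $H_m$, alignment means $H_iH_j+H_jH_i\succeq0$. The question therefore concerns the Jordan product of two random positive matrices.

### 1.1 Related work

**Gradient similarity.** Richtárik et al. [2] combine compression and lazy aggregation without a similarity assumption by using a different algorithm. The ratio of the two sides of Formula (3) is the gradient diversity of Yin et al. [3], who bound it from below, up to constants, for random data. Formula (3) requires an upper bound with the exact constant.

**Positivity of Jordan products.** Strang [4] showed that positive definite matrices with condition numbers $\kappa_A,\kappa_B$ satisfy $AB+BA\succ0$ if

$$(\sqrt{\kappa_A}-1)(\sqrt{\kappa_B}-1)<2.\tag{4}$$

This is sharp for the worst relative position of the eigenvectors; see also Refs. [5, 6]. Heinosaari, Jivulescu, and Nechita [7] met the random version in quantum measurement theory. They noted the lack of a usable description of the free anticommutator and worked with a sufficient condition. Noisy random projections are treated in Ref. [8].

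The law of a free anticommutator is tractable for symmetric distributions [9]. In general it is described by systems of equations [10–12]. We know of no earlier positivity criterion that is exact for general free positive pairs, or for two Wishart matrices.

### 1.2 Our contribution

(1) We give an exact criterion for the positivity of the Jordan product of two free positive operators (Theorem 1). Formula (4) is a limiting case.

(2) We find the sharp threshold for Assumption 1 in Gaussian least squares, for general covariances and unequal local sample sizes (Theorem 2).

(3) We compute the limit of the largest gradient diversity for an even split among any fixed number of workers (Theorem 3). This gives the sharp threshold for Formula (3).

The results for matrices are asymptotic in $d$. They do not decide what happens exactly at a threshold.

**Notation:** A *positive law* is a probability measure $\mu$ with compact support in $(0,\infty)$. The endpoints of its support are $\lambda_-\le\lambda_+$, and $\check\mu$ is its image under $\lambda\mapsto1/\lambda$.

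Operators lie in a von Neumann algebra with a faithful normal tracial state $\tau$, and $h\succ0$ means that $h$ is positive and invertible. Given self-adjoint $a,b$, a *letter* is a trace-zero polynomial in $a$ alone or in $b$ alone. A *word* is a nonempty product of letters of alternating type. The operators are *free* if all words have trace zero. For free $a,b\succeq0$ with laws $\mu,\nu$, the law of $a^{1/2}ba^{1/2}$ is $\mu\boxtimes\nu$.

Matrices *converge strongly* to operators if the normalized trace and the norm of every $*$-polynomial converge. For one symmetric matrix, we identify the limit with its law. Finally, $\pi_\alpha$ is the Marchenko–Pastur limit of $Z^{\mathsf T}Z/d$, where $Z\in\mathbb R^{n\times d}$ is standard Gaussian and $n/d\to\alpha$.

## 2 Alignment of Losses in Generic Position

### 2.1 Criterion development

We first reduce alignment to a matrix inequality. All proofs are in the Appendix.

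**Lemma 1** Let $f_i,f_j$ be $C^2$ functions that satisfy Formula (2). Suppose that $\nabla f_i(\omega^*)=0$, and let $H_i,H_j$ be the Hessians at $\omega^*$, with $H_i$ invertible. Then $\nabla f_j(\omega^*)=0$ and $H_iH_j+H_jH_i\succeq0$. For any two quadratics with a common critical point, this matrix inequality is equivalent to Formula (2).

**Remark 1** Aligned strongly convex $C^2$ losses must share their minimizer. Independent Gaussian label noise therefore destroys alignment almost surely in full-rank least squares, which is why we study noiseless labels. The regularized logistic loss in Eq. (34) of Ref. [1] is minimized at a positive multiple of $X_m^{\mathsf T}y_m$. It violates Assumption 1 unless these vectors are all parallel.

Formula (4) uses only the extreme eigenvalues. We need a quantity that also accounts for the mass near them. For a compactly supported law $\mu\ne\delta_0$ on $[0,\infty)$ and a *level* $s>0$, put

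$$u_\mu(s):=\inf\Big\{u>\lambda_+:\int\frac{\lambda}{u-\lambda}\,d\mu(\lambda)\le s\Big\}.\tag{5}$$

We say that $\mu$ *reaches* $s$ if the integral equals $s$ at $u=u_\mu(s)$. For a positive law, define the *soft condition number* $\kappa_\mu$ by

$$r_\mu(s):=u_\mu(s)u_{\check\mu}(s),\qquad \kappa_\mu(s):=\frac{s^2}{(1+s)^2}\,r_\mu(s).\tag{6}$$

Both $\mu$ and $\check\mu$ reach $s$ exactly when

$$s\le s^*(\mu):=\min\Big\{\int\frac{\lambda\,d\mu}{\lambda_+-\lambda},\ \int\frac{\lambda_-\,d\mu}{\lambda-\lambda_-}\Big\}\in(0,\infty].\tag{7}$$

**Lemma 2** Let $\mu$ be a positive law.

(i) The function $\kappa_\mu$ is continuous, and $1\le\int\lambda\,d\mu\int\lambda^{-1}d\mu\le\kappa_\mu(s)\le\lambda_+/\lambda_-$. The first inequality is strict unless $\mu$ is a point mass.

(ii) If $\mu'$ is the translate of $\mu$ by $\epsilon\lambda_-$, with $\epsilon>0$, then $(1+\epsilon)^{-1}\le\kappa_{\mu'}/\kappa_\mu\le1+\epsilon$ and $s^*(\mu')\le(1+\epsilon)s^*(\mu)$.

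For $s,t\ge0$, write

$$p:=1+2s,\quad q:=1+2t,\quad D:=\sqrt{p^2+q^2-1},\quad k(s,t):=\frac{D+q}{p+1}.\tag{8}$$

Our criterion is expressed through the index

$$\Lambda(\mu,\nu):=\inf_{s,t>0}\max\Big\{\frac{\kappa_\mu(s)}{k(s,t)^2},\ \frac{\kappa_\nu(t)}{k(t,s)^2}\Big\}.\tag{9}$$

### 2.2 Theorem guarantee

In this part, $a$ and $b$ are free with positive laws $\mu$ and $\nu$, neither law is a point mass, and $h:=ab+ba$.

**Lemma 3 (sufficiency)** If $\kappa_\mu(s)<k(s,t)^2$ and $\kappa_\nu(t)<k(t,s)^2$ for some $s,t>0$, then $h\succ0$.

**Lemma 4 (necessity)** If $h\succeq0$, then $\Lambda(\mu,\nu)\le1$. If in addition $s^*(\mu)$ and $s^*(\nu)$ are finite, there are $s\in(0,s^*(\mu)]$ and $t\in(0,s^*(\nu)]$ with

$$\kappa_\mu(s)=k(s,t)^2,\qquad\kappa_\nu(t)=k(t,s)^2.\tag{10}$$

The following known result transfers these statements to matrices.

**Lemma 5 (in Ref. [13], Section 4.2)** Let $G$ be a $d\times d$ GOE matrix with off-diagonal variance $1/d$. Let a deterministic tuple $Y$ converge strongly to $y$. Then, almost surely, $(G,Y)$ converges strongly to $(g,y)$, where $g$ is semicircular and free from $y$.

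**Theorem 1** (i) If $\Lambda(\mu,\nu)<1$, then $ab+ba\succ0$. If $\Lambda(\mu,\nu)>1$, the spectrum of $ab+ba$ contains a negative number.

(ii) Let $A,B$ be independent random positive definite $d\times d$ matrices that converge strongly, in probability, to $\mu,\nu$. Suppose that $B$ is orthogonally invariant and $\operatorname{supp}\nu$ is an interval. Then $\mathbb P(AB+BA\succeq0)$ tends to $1$ if $\Lambda(\mu,\nu)<1$, and to $0$ if $\Lambda(\mu,\nu)>1$.

**Remark 2** As $s,t\to\infty$ in a fixed ratio, $(k(s,t)-1)(k(t,s)-1)\to2$. With Lemma 2(i), this recovers Formula (4) for free pairs. The improvement comes from finite levels.

## 3 Randomly Split Least Squares

### 3.1 Threshold for alignment

**Assumption 2 (random split)** Worker $m$ holds $f_m(\omega)=\frac12\|X_m(\omega-\omega^*)\|^2$ with $X_m\in\mathbb R^{n_m\times d}$. All rows are independent $\mathcal N(0,\Sigma)$ vectors. As $d\to\infty$, the number $M\ge2$ is fixed, $n_m/d\to\alpha_m\in(0,\infty)$, and the deterministic matrix $\Sigma$ converges strongly to a positive law $\sigma$.

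If some $n_i<d$, alignment fails almost surely. Indeed, a nonzero $x\in\ker H_i$ satisfies $x^{\mathsf T}(H_iH_j+H_jH_i)x=0$. Positivity would force $H_iH_jx=0$, which is a nontrivial polynomial condition on $X_j$. We therefore consider $\alpha_m>1$.

**Lemma 6** (i) For compactly supported laws $\mu,\nu\ne\delta_0$ on $[0,\infty)$,

$$u_{\mu\boxtimes\nu}(s)\le\frac{s}{1+s}u_\mu(s)u_\nu(s).\tag{11}$$

If $\mu\boxtimes\nu$ reaches $s$, then so do $\mu$ and $\nu$, and equality holds.

(ii) We have

$$u_{\pi_\alpha}(s)\le\frac{(1+s)(\alpha+s)}{s},\qquad u_{\check\pi_\alpha}(s)\le\frac{1+s}{s(\alpha-1-s)},\tag{12}$$

where the second bound assumes $s<\alpha-1$. Each bound is an equality when its law reaches $s$. For $\alpha>1$, the law $\check\pi_\alpha$ reaches $s$ exactly when $s\le\sqrt\alpha-1$.

Define

$$\Psi_\phi(t,r):=\frac{(1+t+tr)\big(1+t+tr+\phi(r-1)\big)}{r},\qquad \Psi^*(\phi):=\inf_{t>0}\Psi_\phi\big(t,r_\sigma(t)\big).\tag{13}$$

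**Theorem 2** Under Assumption 2, let all $\alpha_m>1$. If

$$4\alpha_i\alpha_j>\Psi^*(\alpha_i+\alpha_j)\quad\text{for all }i\ne j,$$

then Assumption 1 holds with probability tending to $1$. If the reverse strict inequality holds for some pair, this probability tends to $0$.

**Corollary 1** (i) For $\Sigma=I$, the threshold condition for a pair is

$$(\sqrt{\alpha_i}-1)(\sqrt{\alpha_j}-1)>\tfrac12.\tag{14}$$

(ii) For an even split with $\alpha_m=\alpha$, the threshold condition is

$$\alpha>\alpha^*(\sigma):=\tfrac12\inf_{t>0}\big(1+t+t\,r_\sigma(t)\big).\tag{15}$$

(iii) We have $\alpha^*(\sigma)\ge\frac32+\sqrt2$, with equality for $\Sigma=I$. Moreover, $\Gamma/2\le\alpha^*(\sigma)\le1+2\Gamma$, where $\Gamma:=\max\{\lambda_+\int\lambda^{-1}d\sigma,\ \lambda_-^{-1}\int\lambda\,d\sigma\}$.

### 3.2 Threshold for the aggregated inequality

Formula (3) holds everywhere exactly when $\varrho_d\le1$, where

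$$\varrho_d:=\sup_{\omega\ne\omega^*}\frac{\sum_m\|\nabla f_m(\omega)\|^2}{\|\nabla f(\omega)\|^2}.$$

**Theorem 3** Under Assumption 2, let every worker hold $N/M$ samples, where $N/d\to\phi>1$. Then, in probability,

$$M\varrho_d\to1+\inf_{0<t<\phi-1}\frac{t}{\phi-1-t}\,u_\sigma\Big(\frac t{M-1}\Big)u_{\check\sigma}(t).\tag{16}$$

In particular, for $\Sigma=I$, the probability that Formula (3) holds everywhere tends to $1$ if $\phi>(1+\sqrt{M/(M-1)})^2$. It tends to $0$ under the reverse strict inequality.

**Remark 3** In this model, Assumption 1 holds only when every worker has enough data to recover $\omega^*$ alone. Formula (3) can hold when no worker does. For $M=2$ the two conditions coincide. The proof of Theorem 3 does not use Lemmas 3 and 4, so it gives a second derivation of Eq. (15).

## 4 Numerical Result

Table 1 evaluates the formulas above for isotropic features and an even split. No simulation is involved. The second column follows from Formula (4), since the limiting condition number of each Hessian is $(\sqrt\alpha+1)^2/(\sqrt\alpha-1)^2$.

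**Table 1 Required samples per worker, divided by $d$.**

| $M$ | Assumption 1, by Formula (4) | Assumption 1, exact | Formula (3), exact |
|---|---|---|---|
| 2 | 5.828 | 2.914 | 2.914 |
| 10 | 5.828 | 2.914 | 0.422 |
| 100 | 5.828 | 2.914 | 0.040 |

The gap can be larger for uneven splits. If one worker has $2.25d$ samples, Formula (4) asks for $25d$ samples at the other, whereas the threshold is $4d$.

## 5 Conclusion

Soft condition numbers decide the positivity of the Jordan product of two free positive operators away from the critical value $\Lambda=1$. This determines when random splitting aligns the gradients of noiseless Gaussian least squares. Alignment needs a total sample size proportional to $Md$. With isotropic features, the inequality used in the LE-SIGNGD analysis needs fewer than $6d$ samples in total for every fixed $M$.

## Appendix

### Proof of Lemma 1

At $\omega^*+\epsilon x$, the inner product in Formula (2) is $\epsilon\langle H_ix,\nabla f_j(\omega^*)\rangle+o(\epsilon)$. Both signs of $\epsilon$ are allowed and $H_i$ is invertible, so $\nabla f_j(\omega^*)=0$. The inner product is then $\frac{\epsilon^2}2x^{\mathsf T}(H_iH_j+H_jH_i)x+o(\epsilon^2)$. For quadratics with a common critical point, there is no remainder. ■

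### Proof of Lemma 2

The function $u_\mu$ is the inverse of a continuous strictly decreasing function, extended by the constant $\lambda_+$ if necessary. Hence it is continuous. Since $\lambda/(u-\lambda)$ is convex and increasing in $\lambda$,

$$\int\lambda\,d\mu\le\frac s{1+s}u_\mu(s)\le\lambda_+.$$

Apply this to $\mu$ and $\check\mu$ and use the Cauchy–Schwarz inequality to obtain (i).

The translation in (ii) multiplies each $\lambda$ by a factor in $[1,1+\epsilon]$. The quantity $u_\mu$ is monotone and homogeneous of degree one in the underlying variable, which gives the bound on $\kappa_{\mu'}$. In Eq. (7), the denominators are unchanged and the numerators grow by a factor of at most $1+\epsilon$. ■

### Proof of Lemma 3

Splitting words by their first letter is a standard device in free norm computations; see Ref. [14]. We use it to apply a different quadratic inequality on each of the two resulting subspaces.

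With $p,q,D$ as in Eq. (8), put

$$P:=pq+D,\quad Q:=pq-D,\quad\xi:=\frac{1+s}sk(s,t),\quad w(\lambda):=(\xi-\lambda)(\lambda-\xi^{-1}).$$

The relation $D^2=p^2+q^2-1$ gives $PQ=(p^2-1)(q^2-1)>0$ and

$$s\xi=\frac{D+q}2,\quad\frac{1+s}\xi=\frac{D-q}2,\quad\xi+\frac1\xi=\frac{2(qD-p)}Q,\quad\xi-\frac1\xi=\frac{2(q^2-1)}Q.\tag{17}$$

*Step 1: a moment bound.* The hypothesis says that $r_\mu(s)<\xi^2$. Rescale $a$ so that $u_\mu(s)<\xi$ and $u_{\check\mu}(s)<\xi$. Then $w>0$ on $\operatorname{supp}\mu$, and

$$\int\frac{d\mu}{\xi-\lambda}\le\frac{1+s}\xi,\qquad\int\frac{d\mu}{\lambda-\xi^{-1}}\le s\xi.$$

Let $C(\lambda):=(1,\lambda)^{\mathsf T}(1,\lambda)\succeq0$. By partial fractions,

$$\frac{C(\lambda)}{w(\lambda)}=\frac1{\xi-\xi^{-1}}\Big(\frac{C(\xi)}{\xi-\lambda}+\frac{C(\xi^{-1})}{\lambda-\xi^{-1}}\Big)-\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

Integrating and using Eq. (17), we get

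$$J:=\int\frac Cw\,d\mu\preceq J_0:=\frac1{\xi-\xi^{-1}}\begin{pmatrix}D&p\\p&D\end{pmatrix},\qquad J_0^{-1}=\frac2Q\begin{pmatrix}D&-p\\-p&D\end{pmatrix}.\tag{18}$$

*Step 2: splitting the space.* Let $\mathcal H$ be the $L^2(\tau)$ closure of the polynomials in $a,b$, on which they act faithfully by left multiplication. Below, $\langle\cdot,\cdot\rangle$ is the real part of its inner product.

Let $\Pi$ project onto the closed span of $1$ and the words that begin with a $b$-letter. By freeness, $I-\Pi$ projects onto the closed span of the remaining words. An $a$-letter maps the first subspace into the second, and a $b$-letter maps the second into the first. Hence, for continuous $\varphi$,

$$\Pi\varphi(a)\Pi=\tau(\varphi(a))\Pi,\qquad(I-\Pi)\varphi(b)(I-\Pi)=\tau(\varphi(b))(I-\Pi).$$

Take $x\in\mathcal H$ and set $y=ax$, $z=bx$. Subscripts $1$ and $2$ denote projection by $\Pi$ and $I-\Pi$.

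The row operator $V=\big(w(a)^{-1/2}\Pi,\ aw(a)^{-1/2}\Pi\big)$ satisfies $V^*V=J\otimes\Pi\preceq J_0\otimes I$. Therefore $V(J_0^{-1}\otimes I)V^*\preceq I$. Testing this on $w(a)^{1/2}x$ gives

$$\frac2Q\Big(D\|x_1\|^2+D\|y_1\|^2-2p\langle x_1,y_1\rangle\Big)\le\frac{2(qD-p)}Q\langle x,y\rangle-\|x\|^2-\|y\|^2.\tag{19}$$

*Step 3: a sum of squares.* Define

$$\Phi_\beta(x,y):=\beta(\|x\|^2+\|y\|^2)-2\sqrt{1+\beta^2}\,\langle x,y\rangle,\qquad\beta_1:=\frac P{q^2-1},\quad\beta_2:=\frac Q{q^2-1}.$$

Multiply Formula (19) by $Q/(q^2-1)$ and use $(qD\pm p)^2=(pq\pm D)^2+(q^2-1)^2$. This yields

$$\Phi_{\beta_1}(x_1,y_1)+\Phi_{\beta_2}(x_2,y_2)\le0.\tag{20}$$

Rescale $b$ and repeat the argument with $I-\Pi$, exchanging $s$ and $t$. Since $Q/(p^2-1)=1/\beta_1$ and $P/(p^2-1)=1/\beta_2$, we get

$$\Phi_{1/\beta_1}(x_1,z_1)+\Phi_{1/\beta_2}(x_2,z_2)\le0.\tag{21}$$

For any three vectors and any $\beta>0$,

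$$\Phi_\beta(x,y)+\Phi_{1/\beta}(x,z)+2\langle y,z\rangle=\beta^{-1}\big\|\beta y+z-\sqrt{1+\beta^2}\,x\big\|^2.$$

Apply this on each subspace and use Formulas (20) and (21). We obtain $\langle x,hx\rangle=2\langle y,z\rangle\ge0$.

By Lemma 2(ii), the strict hypotheses also hold for $a-\epsilon$ when $\epsilon>0$ is small. Thus $h\succeq2\epsilon b\succ0$. ■

### Proof of Lemma 4

In Steps 1–3 we assume that $h\succ0$ and put $R:=h^{-1}$.

*Step 1: two functional equations.* We use Voiculescu's liberation derivation [15]. On formal polynomials, let

$$\delta a=0,\qquad\delta b=b\otimes1-1\otimes b,\qquad\delta(XY)=(X\otimes1)\delta Y+\delta X\,(1\otimes Y).$$

Then $\delta\varphi(b)=\varphi(b)\otimes1-1\otimes\varphi(b)$. So $\delta$ maps a word to a sum of tensors in which at least one factor is a word. Since $1$ and the words span all polynomials, $(\tau\otimes\tau)\delta=0$.

Let $E$ be the trace-preserving conditional expectation onto the algebra $L^\infty(\mu)$ generated by $a$. Applying the last identity to $\varphi_1(a)X\varphi_2(a)$ for all polynomials $\varphi_1,\varphi_2$ shows that $(E\otimes E)\delta X=0$ in $L^\infty(\mu\otimes\mu)$.

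The series $R=\|h\|^{-1}\sum_{j\ge0}(1-h/\|h\|)^j$ converges geometrically. Hence this identity extends to $X=R$ and $X=bR$, with

$$\delta R=-(R\otimes1)(ab\otimes1-a\otimes b+b\otimes a-1\otimes ba)(1\otimes R).$$

Put $g_0:=E(R)$, $g_1:=E(Rb)$ and $g_2:=E(bRb)$. The function $g_0$ lies between two positive constants. Mixed moments of free self-adjoint operators are real, so $g_1$ is real and equals $E(bR)$. From $Rh=hR=1$ we get

$$E(Rab)=E(baR)=1-\lambda g_1,\qquad E(bRab)=\tau(b)-\lambda g_2.$$

The identities for $R$ and $bR$ now read, for almost all $(\lambda,\lambda')$,

$$g_0(\lambda)-g_0(\lambda')=(\lambda'-\lambda)\big[g_1(\lambda)g_0(\lambda')+g_0(\lambda)g_1(\lambda')\big],\tag{22}$$

$$g_1(\lambda)-g_1(\lambda')=(\lambda'-\lambda)\big[g_2(\lambda)g_0(\lambda')+g_1(\lambda)g_1(\lambda')\big].\tag{23}$$

*Step 2: solving them.* With $\ell:=g_1/g_0$, Eq. (22) becomes

$$\frac1{g_0(\lambda')}-\frac1{g_0(\lambda)}=(\lambda'-\lambda)\big(\ell(\lambda)+\ell(\lambda')\big).$$

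Summing cyclically over three points shows that almost any three points of the graph of $\ell$ are collinear. Thus $\ell=c_1-c_2\lambda$ almost everywhere. Substituting back, and then using Eq. (23) with $\lambda'\ne\lambda$, gives a constant $c_0$ such that

$$\frac1{g_0}=2c_1\lambda-c_2\lambda^2-c_0,\qquad g_1=(c_1-c_2\lambda)g_0,\qquad g_2=(c_1^2-c_0c_2)g_0.\tag{24}$$

*Step 3: identifying the levels.* We may rescale $a$ and $b$ at the outset so that $\tau(Ra^2)=\tau(Rb^2)=\tau(R)$. Define the positive numbers

$$D:=2\tau(R),\qquad p:=2\tau(Ra),\qquad q:=2\tau(Rb).$$

The numbers $\tau(Rab)$ and $\tau(Rba)$ are real, are conjugate to each other, and sum to $1$. Hence $\int\lambda g_1\,d\mu=1/2$. Integrating $g_0\cdot g_0^{-1}$, $\lambda g_1$, $g_1$ and $g_2$ by means of Eq. (24) gives

$$2c_1p-(c_0+c_2)D=2,\quad c_1p-c_2D=1,\quad c_1D-c_2p=q,\quad c_1^2-c_0c_2=1.$$

The first two equations give $c_0=c_2$. The last three then give $q^2-1=D^2-p^2$.

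Neither law is a point mass, so the Cauchy–Schwarz inequality gives $p<D$ and $q<D$. Therefore $p,q>1$. The levels $s:=(p-1)/2$ and $t:=(q-1)/2$ are positive, and the notation agrees with Eq. (8).

Solving the two middle equations yields $c_2=Q/(q^2-1)$ and $c_1=(qD-p)/(q^2-1)$. By Eq. (17), $1/g_0=c_2w$. Since $g_0$ is positive and bounded, $\operatorname{supp}\mu\subset(\xi^{-1},\xi)$. Using $d\mu=c_2wg_0\,d\mu$, we find

$$\int\frac{\lambda\,d\mu}{\xi-\lambda}=\int\frac{\xi^{-1}d\mu}{\lambda-\xi^{-1}}=\frac{c_2}2\Big(D-\frac p\xi\Big)=\frac{PQ}{2(q^2-1)(p+1)}=s.$$

Thus $s\le s^*(\mu)$ and $u_\mu(s)=u_{\check\mu}(s)=\xi$, that is, $\kappa_\mu(s)=k(s,t)^2$. Exchanging $a$ and $b$ gives $t\le s^*(\nu)$ and the second equality in Eq. (10).

*Step 4: the case $h\succeq0$.* Replacing $a$ by $a+\epsilon\lambda_-$ adds $2\epsilon\lambda_-b\succ0$ to $h$. Let $s_\epsilon,t_\epsilon$ be the resulting levels. Lemma 2(ii) gives $\Lambda(\mu,\nu)\le1+\epsilon$, and so $\Lambda(\mu,\nu)\le1$.

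We also have $s_\epsilon\le(1+\epsilon)s^*(\mu)$ and $t_\epsilon\le s^*(\nu)$. If these bounds are finite, pass to a limit point $(s,t)$ as $\epsilon\to0$. Neither coordinate is zero, because $k(\cdot,0)=1$ while $\kappa_\mu$ and $\kappa_\nu$ are bounded away from $1$. Equation (10) follows by continuity. ■

### Proof of Theorem 1

Part (i) follows from Lemmas 3 and 4.

For (ii), we use a coupling in the manner of Collins and Male [16]. Couple $B$ with a GOE matrix $G$ that has the same ordered eigenvectors and is independent of $A$. Let $\varphi$ be the quantile function of $\nu$ composed with the semicircle distribution function. It is continuous because $\operatorname{supp}\nu$ is an interval. The ordered eigenvalues of $B$ and $G$ approach their limiting quantiles uniformly, so $\|B-\varphi(G)\|\to0$ in probability.

Condition on $A$ and apply Lemma 5, passing to almost surely convergent subsequences. Then $(A,B)$ converges strongly, in probability, to $(a,b)$. This argument also applies when $\mu$ is a point mass. In particular, the least eigenvalue of $AB+BA$ converges to $\min\operatorname{spec}h$, and (i) finishes the proof. ■

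### Proof of Lemma 6

(i) We use a power series form of the subordination equations of Ref. [17]. Put

$$\psi_\mu(z):=\sum_{j\ge1}z^j\int\lambda^jd\mu,\qquad\eta_\mu:=\frac{\psi_\mu}{1+\psi_\mu}=z\hat\eta_\mu(z).$$

The coefficients of $\eta_\mu$ are the Boolean cumulants $\langle1,(L\Pi_0)^{j-1}L1\rangle$. Here $L$ is multiplication by $\lambda$ on $L^2(\mu)$, and $\Pi_0$ projects onto $1^\perp$. They are nonnegative because $L\succeq0$ and $\Pi_0L\Pi_0\succeq0$. We may therefore evaluate and compose these series at $z\ge0$, with values in $[0,\infty]$.

Let $\theta:=s/(1+s)$. Since $\psi_\mu=\sum_{j\ge1}\eta_\mu^j$, the number $\chi_\mu:=1/u_\mu(s)$ is the largest $z$ with $\eta_\mu(z)\le\theta$. The law $\mu$ reaches $s$ exactly when $\eta_\mu$ takes the value $\theta$.

Let $\gamma_1,\gamma_2$ be the formal solutions of $\gamma_1=z\hat\eta_\nu(\gamma_2)$ and $\gamma_2=z\hat\eta_\mu(\gamma_1)$. They are the coefficientwise increasing limits of the iteration started at zero. They satisfy $\eta_\mu(\gamma_1)=\eta_\nu(\gamma_2)=\gamma_1\gamma_2/z$. This common series is $\eta_{\mu\boxtimes\nu}$, by Voiculescu's $S$-transform formula [18] in the form $\eta_{\mu\boxtimes\nu}^{-1}(x)=\eta_\mu^{-1}(x)\eta_\nu^{-1}(x)/x$.

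At $z=\chi_\mu\chi_\nu/\theta$, the iteration preserves the bounds $\gamma_1\le\chi_\mu$ and $\gamma_2\le\chi_\nu$. Hence $\eta_{\mu\boxtimes\nu}(z)\le\theta$, which is Formula (11). Conversely, if $\eta_{\mu\boxtimes\nu}(z)=\theta$, then $\eta_\mu(\gamma_1)=\eta_\nu(\gamma_2)=\theta$. Both laws then reach $s$, and $z=\chi_\mu\chi_\nu/\theta$.

(ii) Off the support, $v=\int\frac\lambda{z-\lambda}d\pi_\alpha$ satisfies the Marchenko–Pastur equation $z=(1+v)(\alpha+v)/v$ [19]. Taking $v=s$ and $v=-1-s$ gives the two equalities at reached levels.

The upper edge $(\sqrt\alpha+1)^2$ corresponds to $v=\sqrt\alpha$, and it is the minimum of the right-hand side over $v>0$. For $\alpha>1$, the lower edge $(\sqrt\alpha-1)^2$ corresponds to $v=-\sqrt\alpha$, and it is the maximum over $v<0$. This identifies the reached levels and gives the inequalities at all other levels. ■

### Proof of Theorem 2

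Since $M$ is fixed, it suffices to treat workers $1$ and $2$. Put $\phi:=\alpha_1+\alpha_2>2$.

*Step 1: reduction to a free pair.* Write $X_i=Z_i\Sigma^{1/2}$ and $W_i=Z_i^{\mathsf T}Z_i/d$. Define

$$S:=W_1+W_2,\quad U:=S^{-1/2}W_1S^{-1/2},\quad F:=U(I-U)^{-1},\quad K:=S^{1/2}\Sigma S^{1/2}.$$

With $T:=(I-U)S^{1/2}\Sigma^{1/2}$, we have $H_1H_2=d^2\,T^{\mathsf T}FKT$. The matrix $T$ is almost surely invertible, so alignment is equivalent to $FK+KF\succeq0$.

The polar factor of the stacked Gaussian matrix $(Z_1;Z_2)$ is Haar distributed and independent of $S$. The matrix $U$ is the Gram matrix of the columns of its upper block. Hence $F$ is orthogonally invariant and independent of $K$. It is also similar to $W_1W_2^{-1}$.

Wishart matrices converge strongly to their Marchenko–Pastur laws [19]. Apply the coupling in the proof of Theorem 1 to $(W_1,W_2)$ and to $(\Sigma,S)$. It shows that $F$ and $K$ converge strongly to

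$$\mu=\pi_{\alpha_1}\boxtimes\check\pi_{\alpha_2},\qquad\nu=\pi_\phi\boxtimes\sigma.$$

The law $\mu$ is the limiting law of an $F$-matrix, and its support is an interval [19]. The same coupling shows that $(F,K)$ converges strongly to a free pair $(a,b)$ with these laws. It remains to determine the sign of $\min\operatorname{spec}h$.

Inversion commutes with $\boxtimes$. With $e_i:=2\alpha_i-1$, Lemma 6 gives

$$\kappa_\mu(s)\le\frac{(e_1+p)(e_2+p)}{(e_1-p)(e_2-p)},\qquad\kappa_\nu(t)\le\frac{\phi+t}{\phi-1-t}\,\kappa_\sigma(t),\tag{25}$$

provided that $p<\min e_i$ and $t<\phi-1$. For $s\le s^*(\mu)$ and $t\le s^*(\nu)$, these provisos hold and both bounds are equalities. In particular, $s^*(\mu)$ and $s^*(\nu)$ are finite, so neither law is a point mass.

*Step 2: an identity.* For $s\ge0$ and $0<t<\phi-1$, define $\bar r=\bar r(s,t)$ by

$$k(t,s)^2=\frac{\phi+t}{\phi-1-t}\cdot\frac{t^2}{(1+t)^2}\,\bar r.\tag{26}$$

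We claim that, for $s>0$ and $k=k(s,t)>1$,

$$k^2(e_1-p)(e_2-p)-(e_1+p)(e_2+p)=(k^2-1)\big(4\alpha_1\alpha_2-\Psi_\phi(t,\bar r)\big).\tag{27}$$

Put $\zeta:=(1+t)k(t,s)^2/t=(D+p)/(D-p)$. Equation (8) gives

$$p^2=t(1+t)\Big(\zeta-2+\frac1\zeta\Big),\qquad2p\,\frac{k^2+1}{k^2-1}=2p\,\frac{pD-q}{pq-D}=(1+t)\zeta-1-\frac t\zeta.$$

Also, $e_1+e_2=2(\phi-1)$ and $e_1e_2=4\alpha_1\alpha_2-2\phi+1$. The left side of Eq. (27), divided by $k^2-1$, therefore equals

$$4\alpha_1\alpha_2-\Big[(1+t)(\phi-1-t)\zeta-\frac{t(\phi+t)}\zeta+\phi+2t(1+t)\Big].$$

By Eq. (26), the bracket is

$$t(\phi+t)\bar r-\frac{(1+t)(\phi-1-t)}{\bar r}+\phi+2t(1+t)=\Psi_\phi(t,\bar r).$$

This proves Eq. (27). It also shows that $\Psi_\phi(t,\cdot)$ is increasing when $t<\phi-1$.

*Step 3: below the threshold.* Suppose that $h\succeq0$, and take $s,t$ from Eq. (10). Equality in Formula (25) shows that $\bar r=r_\sigma(t)$ and that the left side of Eq. (27) vanishes. Hence $4\alpha_1\alpha_2\ge\Psi^*(\phi)$. So $4\alpha_1\alpha_2<\Psi^*(\phi)$ forces $\min\operatorname{spec}h<0$.

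*Step 4: above the threshold.* Choose $t$ with $\Psi_\phi(t,r_\sigma(t))<4\alpha_1\alpha_2\le\phi^2$. For $r\ge1$, we have $\Psi_\phi(t,r)\ge(1+t+tr)^2/r\ge4t(1+t)$. Therefore $t<\phi/2<\phi-1$.

As $s$ increases from $0$, the value $k(t,s)$ increases continuously from $1$ to infinity. Since $\kappa_\sigma\ge1$, we have $\bar r(0,t)<r_\sigma(t)$. We can thus choose $s>0$ with

$$\bar r(s,t)>r_\sigma(t),\qquad\Psi_\phi(t,\bar r(s,t))<4\alpha_1\alpha_2.$$

The first inequality and Formula (25) give $\kappa_\nu(t)<k(t,s)^2$.

The second makes Eq. (27) positive at every level in $(0,s]$. Its left side is negative when $p=e_i$, and $e_i>1$. Hence $p<\min e_i$. Formulas (25) and (27) now give $\kappa_\mu(s)<k(s,t)^2$, and Lemma 3 yields $h\succ0$. ■

### Proof of Corollary 1

(i) Here $r_\sigma(t)=(1+t)^2/t^2$. With $x=t(1+t)$, Eq. (13) becomes $\Psi_\phi=(1+4x)(1+\phi/x)$, whose minimum is $(1+2\sqrt\phi)^2$. The condition of Theorem 2 is thus $(2\sqrt{\alpha_i\alpha_j}-1)^2>4(\alpha_i+\alpha_j)$. Adding $8\sqrt{\alpha_i\alpha_j}$ to both sides and taking square roots gives Formula (14). The same steps apply to the reverse inequality.

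(ii) Put $\phi=2\alpha$ and $Y=1+t+tr$. Then $\phi^2-\Psi_\phi(t,r)=(\phi-Y)(\phi+Y/r)$, and the second factor exceeds $\phi$.

(iii) Lemma 2(i) gives $1+t+tr_\sigma(t)\ge3+2t+1/t$, with equality for $\Sigma=I$. The right side has minimum $3+2\sqrt2$.

Let $m_+=\int\lambda\,d\sigma$ and $m_-=\int\lambda^{-1}d\sigma$. Equation (5) gives

$$\max\{\lambda_+,m_+/t\}\le u_\sigma(t)\le\lambda_++m_+/t,$$

and likewise for $\check\sigma$. Thus $tr_\sigma(t)\ge\Gamma$ for all $t$. At $t=(m_+m_-\lambda_-/\lambda_+)^{1/2}\le1$, we have $tr_\sigma(t)\le4\Gamma$. ■

### Proof of Theorem 3

Stack the data into $X\in\mathbb R^{N\times d}$ and put $\mathcal K:=XX^{\mathsf T}/d$. Let $\Pi_m$ project onto the rows of worker $m$, and set

$$\Omega:=\sum_me^{2\pi\mathrm im/M}\Pi_m,\qquad\mathcal K_j:=\Omega^j\mathcal K\Omega^{-j}.$$

Then $\sum_m\Pi_m\mathcal K\Pi_m=\frac1M\sum_{j=0}^{M-1}\mathcal K_j$. The residual $v=X(\omega-\omega^*)$ runs over the range of $\mathcal K$. We have $\|\nabla f\|^2=d\,v^{\mathsf T}\mathcal Kv$ and $\|\nabla f_m\|^2=d\,v^{\mathsf T}\Pi_m\mathcal K\Pi_mv$. With $\mathcal K^+$ the pseudoinverse, it follows that

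$$M\varrho_d=1+\big\|(\mathcal K^+)^{1/2}(\mathcal K_1+\dots+\mathcal K_{M-1})(\mathcal K^+)^{1/2}\big\|.\tag{28}$$

Realize the standard Gaussian factor of $X$, after scaling, as an off-diagonal block of a GOE matrix of size $N+d$. Apply Lemma 5 with $\Sigma$, $\Omega$ and the two block projections as deterministic matrices. It shows that $(\mathcal K,\Omega)$ converges strongly. The two limits are free because $\mathcal K$ is orthogonally invariant [20]. Since $\phi>1$, the nonzero eigenvalues of $\mathcal K$ stay away from zero, so the norm in Eq. (28) converges.

The powers $\Omega^j$ have trace zero for $0<|j|<M$. Consider a product of centered polynomials in the limits of the $\mathcal K_j$, with adjacent indices distinct. It is an alternating product of centered functions of the limits of $\mathcal K$ and $\Omega$, so it has trace zero. Thus $\mathcal K_0,\dots,\mathcal K_{M-1}$ are free in the limit. The norm in Eq. (28) therefore tends to $\max\operatorname{supp}(\mu_1\boxtimes\mu_2)$, where $\mu_1$ and $\mu_2$ are the limiting laws of $\mathcal K^+$ and $\sum_{j\ge1}\mathcal K_j$.

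The nonzero part of $\mu_1$ is $\phi^{-1}(\check\pi_\phi\boxtimes\check\sigma)$. For $0<t<\phi-1$, Lemma 6 gives

$$u_{\mu_1}(t/\phi)=u_{\check\pi_\phi\boxtimes\check\sigma}(t)\le\frac{u_{\check\sigma}(t)}{\phi-1-t}.$$

Independent copies of $\mathcal K$ are also free in the limit [20]. Hence $\mu_2$ is the limiting law of $X'X'^{\mathsf T}/d$, where $X'$ consists of $M-1$ independent copies of $X$ placed side by side. This matrix has the same nonzero eigenvalues as $X'^{\mathsf T}X'/d$. With $t'=t/(M-1)$ and $\phi'=\phi/(M-1)$, we obtain

$$u_{\mu_2}(t/\phi)=(M-1)\,u_{\pi_{\phi'}\boxtimes\sigma}(t')\le(\phi+t)\,u_\sigma(t').$$

One more application of Formula (11) yields

$$u_{\mu_1\boxtimes\mu_2}(t/\phi)\le\frac t{\phi-1-t}\,u_\sigma(t')\,u_{\check\sigma}(t).\tag{29}$$

By Lemma 6, whenever $\mu_1\boxtimes\mu_2$ reaches $t/\phi$, we have $t<\phi-1$ and equality in Formula (29). The left side is never below $\max\operatorname{supp}(\mu_1\boxtimes\mu_2)$, and it approaches this value along reached levels. This proves Eq. (16).

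For $\Sigma=I$, the infimum in Eq. (16) is attained. It is below or above $M-1$ according as $\phi$ is above or below

$$\min_{t>0}\Big[1+t+\Big(1+\frac t{M-1}\Big)\Big(1+\frac1t\Big)\Big]=\Big(1+\sqrt{\frac M{M-1}}\Big)^2.\qquad■$$
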